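# FAILURE OF THE BOUNDED DIFFERENCES INEQUALITY FOR m-DEPENDENT RANDOM VARIABLES IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $n$ random variables, indexed by the sites of a square in $\mathbb Z^2$, be $m$-dependent. If they lie in $[0,1]$, Hoeffding's bound for a deviation $nt$ of their sum has an exponent of order $nt^2$, as under independence. For $m$-dependent sequences the same order is known for every function which changes by at most 1 when one variable is changed. We show that this is false in the plane. On every large square there are 1-dependent fair bits and such a function whose variance is at least a constant times $n\log n/(\log\log n)^2$. The variance is always $O(n\log n)$ for fixed $m$. For fixed $m$ and small $t$, the best exponent valid on all squares is of order $nt^2/\log(1/t)$, up to a factor $(\log\log(1/t))^2$. The failure extends to every dimension $d\ge2$, and to stationary fields with values in $[0,1]$.

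## 1. Introduction

Let $Q_L=\{1,\dots,L\}^2$ and $n=L^2$. Distances between sites are measured in the maximum norm. A random field $X=(X_v)_{v\in Q_L}$ is *$m$-dependent* if $X_A=(X_v)_{v\in A}$ and $X_B$ are independent whenever the distance between $A$ and $B$ exceeds $m$. We consider measurable functions with bounded differences,

$$|f(x)-f(y)|\le\rho(x,y),\qquad \rho(x,y)=\#\{v:x_v\ne y_v\}.\tag{1.1}$$

For independent variables,

$$\Pr\{f(X)-Ef(X)\ge nt\}\le e^{-2nt^2},\qquad t>0.\tag{1.2}$$

This is due to Hoeffding [7] for sums; the general form is McDiarmid's inequality [10]. In section 4d of [7] Hoeffding treats an $m$-dependent sequence by dividing its sum into sums of independent terms. In the plane this device, in the form given by Janson [8], yields

$$\Pr\Big\{\sum_v(X_v-EX_v)\ge nt\Big\}\le e^{-2nt^2/(m+1)^2}\tag{1.3}$$

for $0\le X_v\le1$. Thus, for sums, dependence of finite range costs only a constant in the exponent. The question studied here is whether the same is true of (1.2). That is, does there exist $\gamma(m)>0$ such that

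$$\Pr\{f(X)-Ef(X)\ge nt\}\le e^{-\gamma(m)nt^2}\tag{1.4}$$

for all $m$-dependent fields, all $f$ satisfying (1.1) and all $t>0$?

For sequences the answer is yes (Zhang, Liu, Wang and Wang [17], Zhang [15]). In any dimension a bound of this form follows from (1.2) if each $X_v$ is a function of independent variables within a fixed distance of $v$. Not every $m$-dependent field has such a representation (Burton, Goulet and Meester [2]). Spinka [13] showed that a stationary one has a representation in which the distance is finite but random. Chazottes, Gallo and Takahashi [4] obtain Gaussian bounds from such a representation under an additional moment condition. Bounds under coupling assumptions are given in [3]. With no assumption beyond the dependency graph, the bound of [17] for the square grid has an exponent of order $n^{1/2}t^2$, corresponding to a variance of order $n^{3/2}$. See [16] for a survey.

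We prove that (1.4) is false in the plane, even for $m=1$ and variables with two values, and we find the correct exponent up to iterated logarithms.

The plane is a borderline case, because the boundary of a square of side $\ell$ and the square root of its area have the same order. Each scale can therefore contribute an amount of order $n$ to the variance. The difficulty is to make many scales contribute together. A straight cut passes through squares of every size, and (1.1) does not allow it to have its full effect at all of them.

Our method is to hide many independent signs in each square, so that a cut which resembles a single line can disturb only a small proportion of them. Such a disturbance hardly changes a suitably modified sum of the signs. On the other hand, the departures of an arbitrary set from a single line, added over all squares of all sizes, are bounded by a constant times its cardinality. This last step is in the spirit of Jones's theorem on rectifiable sets [9], but needs only an elementary count.

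The theorems are stated in section 2 and proved in section 3. Section 4 treats higher dimensions, stationary fields and convex functions. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

Three standard facts will be used.

(a) If $EV=0$ and $|V|\le a$, then $Ee^{hV}\le e^{h^2a^2/2}$. Hence a sum $S$ of $k$ independent uniform signs satisfies $\Pr\{S\ge s\}\le e^{-s^2/2k}$ for $s\ge0$ (see [7]).

(b) If $EV^4\le A(EV^2)^2$, the Paley–Zygmund inequality gives

$$\Pr\{V^2\ge\tfrac14EV^2\}\ge\frac9{16A}.\tag{1.5}$$

For a sum of independent uniform signs we may take $A=3$.

(c) A function $f$ with Lipschitz constant $A$ on a nonempty subset $G$ of a finite metric space, with metric $\rho$, is extended to the whole space with the same constant by

$$f(x)=\max_{y\in G}\{f(y)-A\rho(x,y)\}.\tag{1.6}$$

## 2. Functions of m-dependent random variables

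Put

$$\omega(x)=\frac{\log x}{(\log\log x)^2}.\tag{2.1}$$

For large $x$, $\omega(x)$ increases to infinity and $\sqrt{\omega(x)}/x$ decreases. A *fair bit* takes the values 0 and 1 with equal probabilities.

**Theorem 1.** There are absolute constants $c_0>0$ and $L_0$ with the following property. For every $L\ge L_0$ there exist a 1-dependent field $X$ of fair bits on $Q_L$ and a function $f$ satisfying (1.1) such that $f(X)$ is distributed symmetrically about 0 and

$$\Pr\big\{f(X)\ge c_0L\sqrt{\omega(L)}\big\}\ge\frac1{256}.\tag{2.2}$$

In particular,

$$\operatorname{var}f(X)\ge c\,\frac{n\log n}{(\log\log n)^2}.\tag{2.3}$$

Inequality (1.4), applied to $f$ and $-f$, would imply $\operatorname{var}f(X)\le2n/\gamma(m)$. A 1-dependent field is $m$-dependent for every $m\ge1$. Hence (1.4) is false for every $m\ge1$, whatever the choice of $\gamma(m)$.

The next theorem gives the inequality which holds in its place. The values of the $X_v$ are unrestricted.

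**Theorem 2.** If $m\ge1$, $X$ is an $m$-dependent field on $Q_L$ and $f$ satisfies (1.1), then

$$\operatorname{var}f(X)\le Cm^2n\log(2L),\tag{2.4}$$

and for $0<t\le1$

$$\Pr\{f(X)-Ef(X)\ge nt\}\le\exp\Big(-\frac{c\,nt^2}{m^2\log(e/t)}\Big).\tag{2.5}$$

The bounds (2.3) and (2.4) differ by a factor of order $(\log\log n)^2$. The bound (2.5) is nearly attained for every small $t$.

**Theorem 3.** There is an absolute constant $t_0>0$ such that for $L\ge L_0$ and $0<t\le t_0$ there exist a 1-dependent field $X$ of fair bits on $Q_L$ and a function $f$ satisfying (1.1) with

$$\Pr\{f(X)-Ef(X)\ge nt\}\ge\frac1{256}\exp\Big(-\frac{C\,nt^2}{\omega(1/t)}\Big).\tag{2.6}$$

Let $\Gamma_m(t)$ be the largest number such that the probability in (2.5) is at most $e^{-n\Gamma_m(t)}$ for all $L$, $X$ and $f$ admitted in Theorem 2. Letting $L\to\infty$ in (2.6), we obtain the following.

**Corollary.** For $m\ge1$ and $0<t\le t_0$,

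$$\frac c{m^2}\,\frac{t^2}{\log(1/t)}\le\Gamma_m(t)\le C\,\frac{t^2(\log\log(1/t))^2}{\log(1/t)}.\tag{2.7}$$

Thus for fixed $m$ we have $\Gamma_m(t)=t^2(\log(1/t))^{-1+o(1)}$ as $t\to0$. We do not determine the exact power of the iterated logarithm.

## 3. Proofs of the theorems of section 2

In sections 3a to 3d we construct a field with many values and a fixed range of dependence. In section 3e it is converted into a 1-dependent field of bits. Theorems 1 and 3 follow in section 3f, and Theorem 2 is proved in section 3g.

### 3a. Hiding one sign

Consider a finite graph without isolated vertices and a list $z_1,\dots,z_W$ of vertices, where $W\ge2$ and repetitions are allowed. The components of a set of vertices are those of the subgraph it induces. We call a set *qualified* if one of its components contains $z_i$ for more than $W/2$ indices $i$.

The connected qualified sets form a bramble in the sense of Seymour and Thomas [11]. The next construction combines Shamir's threshold scheme [12] with the idea of the Benaloh–Rudich scheme for connectivity (see [1]).

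**Lemma 1.** There exist a uniform sign $b$ and random variables $Y_v$, one for each vertex, such that:

(i) $Y_A$ and $Y_B$ are independent if $A$ and $B$ are disjoint and no edge joins them;

(ii) $b$ is a function of $Y_A$ whenever $A$ is qualified;

(iii) $Y_v$ takes at most $(2W)^{W\deg v}$ values.

*Proof.* Choose a prime $p$ with $W<p\le2W$, and let $k=\lfloor W/2\rfloor$. Given $b$, attach to the edges $e$ independent polynomials $P_e$ over $\mathbb F_p$, each uniform among those of degree at most $k$ with $P_e(0)=b$. Let $Y_v$ consist of

- the differences $P_e-P_{e'}$ for all edges $e,e'$ at $v$;
- the values $P_e(i)$ for all edges $e$ at $v$ and all $i$ with $z_i=v$.

Since $k+1\le W$, (iii) holds.

Let $D$ be a connected qualified set and $e_0$ an edge meeting $D$. By connectedness, $Y_D$ determines $P_e-P_{e_0}$ for every edge $e$ meeting $D$. It therefore determines $P_{e_0}(i)$ for at least $k+1$ values of $i$, and hence $P_{e_0}(0)=b$. As $p$ is odd, this proves (ii).

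Suppose that $A$ is not qualified. For each component $D$ of $A$, the polynomial

$$R_D(x)=\prod_{i:\,z_i\in D}(1-x/i)$$

has degree at most $k$, and $R_D(0)=1$. No edge meets two components of $A$. Add $2R_D$ to $P_e$ if $e$ meets $D$, and add the constant 2 to all remaining polynomials. This is a bijection from the choices with $b=-1$ to those with $b=1$, and it leaves $Y_A$ unchanged. Hence $Y_A$ is independent of $b$.

Now let $A$ and $B$ be as in (i). Being disjoint, they are not both qualified; say $A$ is not. No edge meets both sets, so $Y_A$ and $Y_B$ are independent given $b$. The conditional law of $Y_A$ does not depend on $b$, and (i) follows. ∎

### 3b. A function of many signs

Changing $k$ signs may change their sum by $2k$, although the typical change is of order $\sqrt k$. We need a substitute for the sum which nearly obeys the smaller bound on every set of a given family.

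**Lemma 2.** Let $I$ be a nonempty finite set and $\mathcal P$ a family of at most $M$ subsets of $I$, with $I\in\mathcal P$. There is an odd function $\varphi:\{-1,1\}^I\to[-1,1]$ such that $E\varphi^2\ge1/64$ for independent uniform signs, and

$$|\varphi(b)-\varphi(b')|\le12\sqrt{\frac{|P|\log(64M)}{|I|}}\tag{3.1}$$

whenever $b$ and $b'$ agree outside a set $P\in\mathcal P$.

*Proof.* Put $\lambda=\log(64M)$ and $b(T)=\sum_{i\in T}b_i$. The *level* $k(P)$ of a nonempty $P\in\mathcal P$ is the least integer $k\ge0$ with $|P|\le4^k$. Thus $2^{k(P)}\le2\sqrt{|P|}$. Let $\delta(b,b')$ be the minimum of $\sum_j2^{k(P_j)}$ over all coverings of $\{i:b_i\ne b'_i\}$ by nonempty sets $P_j\in\mathcal P$. This is a metric, and $\delta(-b,-b')=\delta(b,b')$.

Let $G$ be the set of all $b$ such that

$$|b(T)|\le\sqrt{2\lambda r|T|}\tag{3.2}$$

for all $1\le s\le r$ and all sets

$$T=(P_1\cup\dots\cup P_s)\setminus(P_{s+1}\cup\dots\cup P_r),\qquad P_j\in\mathcal P.$$

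For given $r$ there are at most $(2M)^r$ such sets. By fact (a),

$$\Pr\{b\notin G\}\le\sum_{r\ge1}2(2M)^re^{-\lambda r}=\frac2{31}<\frac18.\tag{3.3}$$

Take $b,b'\in G$ and a covering $(P_j)$ which attains $\delta(b,b')$. Let $r_k$ be the number of its sets of level at least $k$. Let $T_k$ be the union of those of level $k$, with those of higher level removed. Then $|T_k|\le4^kr_k$, so (3.2) gives $|b(T_k)|\le\sqrt{2\lambda}\,2^kr_k$, and likewise for $b'$. The $T_k$ are disjoint, and $b=b'$ outside their union. Since $\sum_k2^kr_k\le2\sum_j2^{k(P_j)}$, we obtain

$$|b(I)-b'(I)|\le4\sqrt{2\lambda}\;\delta(b,b').\tag{3.4}$$

By fact (c), the function $b\mapsto b(I)$ on $G$ has an extension $\psi$ with the same Lipschitz constant. Let $\varphi(b)$ be

$$\frac{\psi(b)-\psi(-b)}{2\sqrt{|I|}},$$

truncated to $[-1,1]$. Then $\varphi$ is odd, and (3.1) holds because $8\sqrt2<12$. Since $G=-G$, on $G$ the function $\varphi$ is the truncation of $b(I)/\sqrt{|I|}$. By (1.5) and (3.3),

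$$\Pr\{|\varphi|\ge\tfrac12\}\ge\tfrac3{16}-\tfrac18=\tfrac1{16}.$$

Hence $E\varphi^2\ge1/64$. ∎

### 3c. Cuts in a square

We fix a set $U$ of fifteen primitive vectors of $\mathbb Z^2$, no two parallel, divided into three sets $U_1,U_2,U_3$ of five. We also fix three disjoint congruent squares $J_1,J_2,J_3\subset\mathbb R^2$. They are to have the following properties, with indices taken modulo 3.

(A) If $x,y\in J_1\cup J_2\cup J_3$ and $u,u'\in U$ are distinct, the lines $x+\mathbb Ru$ and $y+\mathbb Ru'$ meet in $[\frac14,\frac34]^2$.

(B) If $x\in J_i$, $y\in J_{i+1}$, $u\in U_i$ and $u'\in U_{i+1}$, the half-lines $x+\mathbb R_+u$ and $y-\mathbb R_+u'$ meet.

To obtain them, take a triangle with cyclically oriented sides. The forward half-line from the midpoint of one side crosses the backward half-line from the midpoint of the next side transversally, at a vertex. The crossing persists under small changes of the starting points and directions. So (B) holds if $J_i$ is a small square about the $i$th midpoint and $U_i$ represents five rational directions close to that of the $i$th side. The intersection points in (A) form a bounded set. A translation and contraction of the figure, which preserve (B), then give (A). Taking $x=y$ in (A) shows that $J_i\subset[\frac14,\frac34]^2$.

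Let $m_0=2\max_{u\in U}\|u\|_\infty$. This is an absolute constant. In sections 3c and 3d, two distinct sites are *adjacent* if their distance is at most $m_0$, and components refer to this graph.

Let $N$ be a sufficiently large integer, $\ell$ a positive multiple of $N$, and $Q=Q_\ell$. Divide $Q$ into $N^2$ squares of side $\ell/N$, its *children*. Choose sets of sites $T_i\subset\ell J_i$ with a common cardinality $a\ge c\ell^2$, and put $T=T_1\cup T_2\cup T_3$.

A *lattice line* is a set $x+\mathbb Zu$ with $x\in\mathbb Z^2$ and $u\in U$. Given $Z\subset Q$, a lattice line is *split* if it meets $Z$ in at least two different children. Let $g$ be the number of split lines. A site $x\in Q$ is *regular* if

- it lies on at most one split line, and
- no unsplit line through $x$ meets $Z$ in the child containing $x$.

In particular, regular sites are not in $Z$.

**Lemma 3.** At most $g^2+15m_0\ell^2/N$ sites of $Q$ are not regular. The regular sites of $T$ lie in at most two components of $Q\setminus Z$. For at least one $i$, the regular sites of $T_i$ lie in at most one component.

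*Proof.* At most $g^2$ sites lie on two split lines. Since $u$ is primitive, the lattice line $x+\mathbb Zu$ is determined by the integer $\det(u,x)$. Hence at most $15m_0\ell$ lattice lines meet $Q$. An unsplit line meets $Z$ in at most one child, and has at most $\ell/N$ sites in that child. This proves the first assertion.

Let $x\in T$ be regular. For at least fourteen vectors $u\in U$ the line $x+\mathbb Zu$ is unsplit. Its points in $Z$, if any, lie in one child which does not contain $x$, so they all lie on one side of $x$. For each such $u$ choose a sign $s(x,u)$ so that the half-line $x+\mathbb R_+s(x,u)u$ misses $Z$. We call these half-lines *free*.

Suppose that two nonparallel free half-lines, starting at regular sites $x,y\in T$, meet. By (A) they meet in the convex hull of $Q$. The sites on each half-line up to the meeting point form a path in $Q\setminus Z$. The last sites of the two paths are at distance at most $m_0$. Therefore $x$ and $y$ lie in the same component.

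It follows that

$$x\text{ and }y\text{ lie in the same component if }s(x,u)=s(y,u)\text{ for three vectors }u.\tag{3.5}$$

Indeed, among the three common signed vectors there are two, say $e$ and $e'$, with

$$\det(y-x,e)\det(y-x,e')\ge0.$$

If we write $y-x=\alpha e+\alpha'e'$, the left side equals $-\alpha\alpha'\det(e,e')^2$. After interchanging $e$ and $e'$ if necessary, we have $\alpha\ge0\ge\alpha'$. The point $x+\alpha e=y-\alpha'e'$ then lies on a free half-line from $x$ and on one from $y$. This proves (3.5).

For any three regular sites of $T$, there are at least twelve vectors $u$ for which all three signs are defined. For each of them, two of the signs agree. Some pair of sites therefore agrees at least four times, and lies in one component by (3.5). This proves the second assertion.

Finally, suppose that each $T_i$ contains regular sites $x_i\in D$ and $y_i\in D'$, where $D\ne D'$ are the two components. Both signs are defined for at least three vectors of $U_i$. By (3.5) they are opposite for some $u_i\in U_i$. Let $D_i$ be the component of that one of $x_i,y_i$ whose sign for $u_i$ is $+1$. By (B), that one of $x_{i+1},y_{i+1}$ whose sign for $u_{i+1}$ is $-1$ also lies in $D_i$. Thus $D_{i+1}\ne D_i$ for all $i$ modulo 3. This is impossible with two components. ∎

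Let $I=\{1,\dots,N\}^3$. To each $\theta=(\theta_1,\theta_2,\theta_3)\in I$ we associate the list in which every site of $T_i$ occurs $\theta_i$ times. Its length is at most $3Na\le N\ell^2$. We say that $\theta$ is *lost* if $Q\setminus Z$ is not qualified for this list.

**Lemma 4.** There is a family $\mathcal P$ of at most $N^5$ subsets of $I$, containing $I$ and depending only on $N$, with the following property. For every $Z\subset Q$, the lost indices are contained in some $P\in\mathcal P$ with

$$\ell\sqrt{\frac{|P|}{|I|}}\le C\Big(g+\frac{|Z|}{\sqrt N}\Big).\tag{3.6}$$

*Proof.* Let $\mathcal P$ consist of $\varnothing$, $I$ and the slabs

$$P(\alpha,j)=\{\theta\in I:|\theta\cdot\alpha|\le jN\},$$

where $\alpha\in\mathbb Z^3$, $N/2\le\|\alpha\|_\infty\le N$ and $j=1,\dots,N$. It has at most $N(2N+1)^3+2\le N^5$ members when $N\ge10$. Choose $i$ with $|\alpha_i|\ge N/2$. When the other two coordinates of $\theta$ are fixed, $\theta_i$ is confined to an interval of length at most $4j$. Hence

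$$|P(\alpha,j)|\le(4j+1)N^2.\tag{3.7}$$

First suppose that $|Z|^2<a/2$. Then at least one row and one column of $Q$ miss $Z$. The union of all such rows and columns is connected and omits at most $|Z|^2$ sites. It contains more than half of each $T_i$, so no index is lost, and we take $P=\varnothing$.

We may now assume $\ell\le C|Z|$. Put

$$\varepsilon=\frac{g^2+15m_0\ell^2/N}{a}.$$

It suffices to find $P$ containing the lost indices with

$$|P|/|I|\le C(\varepsilon+1/N),\tag{3.8}$$

for then the left side of (3.6) is at most $C(g+\ell/\sqrt N)$. If $\varepsilon>1/8$ we take $P=I$.

Let $\varepsilon\le1/8$. Let $D,D'$ be the components containing the regular sites of $T$, with $D'=\varnothing$ if there is only one. Define

$$\xi_i=\frac{2|D\cap T_i|}a-1,\qquad\xi'_i=\frac{2|D'\cap T_i|}a-1.$$

By Lemma 3, $\xi_i+\xi_i'\ge-2\varepsilon$ for all $i$, and $|\xi_i|\ge1-2\varepsilon\ge3/4$ for some $i$. If $\theta$ is lost, then $\theta\cdot\xi\le0$ and $\theta\cdot\xi'\le0$. Therefore

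$$-6\varepsilon N\le\theta\cdot\xi\le0.$$

Let $\alpha$ be obtained by rounding the coordinates of $N\xi$ to the nearest integers. Then $N/2\le\|\alpha\|_\infty\le N$, and every lost $\theta$ satisfies $|\theta\cdot\alpha|\le6\varepsilon N^2+3N/2$. So the lost indices lie in $P(\alpha,j)$ with $j=\lceil6\varepsilon N+3/2\rceil\le N$. Inequality (3.8) follows from (3.7). ∎

### 3d. Superposition of the scales

Let $H$ be a large integer, and put

$$N=H^2,\qquad K=N^H.\tag{3.9}$$

Divide $Q_K$ into its $N^2$ children, divide these in turn, and continue down to single sites. Let $\mathcal Q$ be the collection of the resulting squares of sides $N,N^2,\dots,N^H$, and let $\ell(Q)$ be the side of $Q$. Every site belongs to exactly $H$ squares of $\mathcal Q$. The definitions of section 3c are carried over to each of them by translation.

For each $Q\in\mathcal Q$ and each $\theta\in I$, apply Lemma 1 to the graph on $Q$ and the list associated with $\theta$. Make all these constructions independently, and denote their signs by $b_Q=(b_{Q,\theta})_{\theta\in I}$. Let $Y_v$ be the collection of all the variables placed at $v$.

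By Lemma 1(i) and the independence of the constructions, $Y$ is $m_0$-dependent. By Lemma 1(iii), the binary logarithm of the number of values of $Y_v$ is at most

$$HN^3\cdot NK^2(2m_0+1)^2\log_2(2NK^2)\le K^3\tag{3.10}$$

when $H$ is large. Every sign $b_{Q,\theta}$ is a function of $Y$, since $Q$ is qualified.

Let $\varphi$ be the function of Lemma 2 for the family of Lemma 4. On the possible values of $Y$ define

$$F(Y)=\sum_{Q\in\mathcal Q}\ell(Q)\,\varphi(b_Q).\tag{3.11}$$

The terms are independent, and the squares of each size have total area $K^2$. Hence

$$\operatorname{var}F(Y)\ge HK^2/64.\tag{3.12}$$

Let $y,y'$ be two possible values of $Y$, and let $Z$ be the set of sites where they differ. Let $g(Q)$ be the number of split lines for the square $Q$ and the set $Z\cap Q$. We claim that

$$\sum_{Q\in\mathcal Q}g(Q)\le15|Z|.\tag{3.13}$$

To see this, fix a lattice line $\Lambda$ which meets $Z$. The squares which meet $Z\cap\Lambda$, including the single sites, form a rooted tree with $|Z\cap\Lambda|$ leaves. The line is split in $Q$ exactly when $Q$ has at least two children in this tree. The number of such vertices is less than the number of leaves. Since each site lies on fifteen lattice lines, summing over $\Lambda$ gives (3.13).

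By Lemma 1(ii), the signs $b_{Q,\theta}$ belonging to $y$ and $y'$ agree unless $\theta$ is lost for $Z\cap Q$. Lemmas 2 and 4, with $\sqrt N=H$, now give

$$|F(y)-F(y')|\le C\sqrt{\log H}\sum_{Q\in\mathcal Q}\Big(g(Q)+\frac{|Z\cap Q|}H\Big)\le C_1\sqrt{\log H}\;\rho(y,y'),\tag{3.14}$$

where $C_1$ is an absolute constant. In the last step we used (3.13) and $\sum_Q|Z\cap Q|=H|Z|$.

### 3e. Reduction to 1-dependent bits

The next lemma multiplies the side of the square and the distances between configurations by factors of the same order. It therefore preserves the ratio of variance to area, up to a constant.

**Lemma 5.** Let $Y$ be an $m_0$-dependent field on $Q_K$ in which each variable takes at most $2^\beta$ values, $\beta$ a positive integer. Put $\kappa=2m_0+1$. There is a 1-dependent field $X$ of fair bits on a square of side $12\kappa\beta(K+2m_0)$, and a map $\pi$ on its possible values, such that $\pi(X)=Y$ and

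$$\rho(x,x')\ge\beta\,\rho(\pi(x),\pi(x')).\tag{3.15}$$

*Proof.* Put $R=6\beta$. By fact (a), a Hamming ball of radius $R/4$ contains a proportion at most $e^{-R/8}\le2^{-\beta}$ of $\{0,1\}^R$. Gilbert's greedy selection [6] therefore gives $2^\beta$ words at mutual distances greater than $R/4\ge\beta$. Represent the values of each $Y_v$ by distinct words from this set.

We describe a site $(z_1,z_2)\in\mathbb Z^2$ by the coordinates $p=z_1-z_2$ and $q=z_1+z_2$, which have the same parity. Sites whose coordinates $(p,q)$ differ by $(2,0)$, $(0,2)$ or $(1,1)$ are at distance 1.

Put $w=2\kappa R$. For $v=(v_1,v_2)\in Q_K$ and $j=0,\dots,R-1$ let

$$p_{v,j}=wv_1+2\big(\kappa j+(v_2\bmod\kappa)\big),\qquad q_{v,j}=wv_2+2\big(\kappa j+(v_1\bmod\kappa)\big)+1.$$

The *cross* $(v,j)$ is the union of the two arms

$$\begin{aligned}&\{(p_{v,j},q):\ q\text{ even},\ w(v_2-m_0)\le q<w(v_2+m_0+1)\},\\&\{(p,q_{v,j}):\ p\text{ odd},\ w(v_1-m_0)\le p<w(v_1+m_0+1)\}.\end{aligned}\tag{3.16}$$

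All crosses lie in a square of side $w(K+2m_0)$ in the original coordinates.

Different crosses are disjoint. Indeed, a first arm and a second arm have different parities. If $p_{v,j}=p_{v',j'}$, then $v_1=v'_1$, $j=j'$ and $v_2\equiv v_2'\pmod\kappa$, so the ranges of $q$ are disjoint unless $v=v'$. The second arms are treated in the same way.

If $\|v-v'\|_\infty\le m_0$, the first arm of $(v,j)$ contains $(p_{v,j},q_{v',j'}-1)$, and the second arm of $(v',j')$ contains $(p_{v,j}+1,q_{v',j'})$. These sites are at distance 1. So any two crosses belonging to such $v,v'$ are at distance at most 1. Taking $(v',j')=(v,j)$ shows also that each cross is connected by steps of length 1.

Given $Y$, choose $X$ uniformly among the binary configurations on the square in which, for all $v$ and $j$, the sum modulo 2 over the cross $(v,j)$ is the $j$th digit of the word representing $Y_v$. These parities determine $Y$ and define $\pi$. A change of $Y_v$ changes at least $\beta$ parities. Since the crosses are disjoint, (3.15) follows.

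Given $Y$, the bits in a proper subset of a cross are independent and fair. In particular each bit of $X$ is fair. Let $A$ and $B$ be at distance greater than 1. A cross contained in $A\cup B$ is contained in $A$ or in $B$, by connectedness. Hence $X_A$ and $X_B$ are independent given $Y$.

The conditional law of $X_A$ depends only on $Y_{A'}$, where $A'$ is the set of $v$ which have a cross contained in $A$. Define $B'$ likewise. By what was shown about the crosses, the distance between $A'$ and $B'$ exceeds $m_0$. Thus $Y_{A'}$ and $Y_{B'}$ are independent, and so are $X_A$ and $X_B$. ∎

### 3f. Proofs of Theorems 1 and 3

By (3.10) we may apply Lemma 5 to the field of section 3d with $\beta=K^3$. We obtain a field on a square of side $L_H=12\kappa K^3(K+2m_0)\le CK^4$. By (3.14) and (3.15), the function

$$f_H(x)=\frac{K^3F(\pi(x))}{C_1\sqrt{\log H}}$$

satisfies (1.1) on the possible values of this field. By (3.12), its variance is at least $cL_H^2H/\log H$.

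Given a large $L$, let $H$ be the largest integer with $L_H\le L$. By (3.9), $H\le\log L\le CH\log H$. Hence

$$\frac H{\log H}\ge\frac{c\log L}{(\log H)^2}\ge c\,\omega(L).$$

Place $\lfloor L/L_H\rfloor^2$ independent copies of the field on disjoint squares in $Q_L$, and put independent fair bits on the remaining sites. The resulting field $X$ is 1-dependent. Let $f$ be the sum of the copies of $f_H$, extended to all binary configurations by (1.6). The copies cover at least a quarter of $Q_L$, so

$$\operatorname{var}f(X)\ge cL^2\omega(L).\tag{3.17}$$

The variable $f(X)$ is a linear combination of independent copies of the symmetric variable $\varphi(b)$. Since $E\varphi^4\le E\varphi^2\le64(E\varphi^2)^2$, expansion of the fourth power gives $Ef(X)^4\le64(Ef(X)^2)^2$. By (1.5) and symmetry, $f(X)$ is at least half its standard deviation with probability at least $9/2048>1/256$. The proof of Theorem 1 is complete.

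We turn to Theorem 3. We may assume $L_0$ so large that the monotonicity properties stated after (2.1) hold for $x\ge L_0$. Put

$$\ell=\Big\lfloor\frac{c_0\sqrt{\omega(1/t)}}{4t}\Big\rfloor.$$

If $t_0$ is small, then $\ell\ge1/t\ge L_0$, and therefore

$$c_0\sqrt{\omega(\ell)}/\ell\ge4t.\tag{3.18}$$

If $L<\ell$, then (3.18) implies $c_0L\sqrt{\omega(L)}\ge nt$, and (2.6) follows from (2.2).

If $L\ge\ell$, place in $Q_L$ a total of $k=\lfloor L/\ell\rfloor^2$ independent copies of the field of Theorem 1 for side $\ell$. Fill the remaining sites with independent fair bits, and let $f$ be the sum of the $k$ functions. It has mean 0. By (2.2) and (3.18), with probability at least $256^{-k}$ each of the functions is at least $4t\ell^2$, and then $f(X)\ge4tk\ell^2\ge nt$. Since $k\le n/\ell^2\le Cnt^2/\omega(1/t)$, Theorem 3 follows. ∎

### 3g. Proof of Theorem 2

We use a martingale, as in [17], but reveal the variables in the order of a nested dissection [5]. A similar order is used for sampling in [13].

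First let $m=1$. Extend the field to $\mathbb Z^2$ by constants. Fix an integer $k\ge1$ with $2^k\le2L$. Let $V$ be the set of sites of $Q_L$ having a coordinate divisible by $2^k$, and let $f^*$ be $f$ with the variables in $V$ replaced by fixed values. Then

$$|f-f^*|\le|V|\le2^{1-k}n.\tag{3.19}$$

The set $Q_L\setminus V$ is covered by $\lceil L/2^k\rceil^2\le9n/4^k$ squares of side $2^k-1$, separated by the deleted rows and columns.

For a square $D$ of side $2^j-1$, let $S$ be the union of its middle row and middle column. When $j\ge2$, the removal of $S$ leaves four squares of side $2^{j-1}-1$, which we divide in the same way. There are at most $9n/4^j$ squares of side $2^j-1$, for $j=1,\dots,k$. Reveal the vectors $X_S$ one at a time, in order of increasing $j$.

Consider the step belonging to $D$. Let $A$ be the set of sites revealed earlier, $\partial D$ the set of sites at distance exactly 1 from $D$, and $O$ the complement of $D\cup\partial D$. Then

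$$D\setminus S\subset A,\qquad A\cap\partial D=\varnothing,\qquad|S\cup\partial D|\le6\cdot2^j.$$

Let $f^{**}$ be $f^*$ with the variables in $S\cup\partial D$ replaced by fixed values. It depends only on $X_{D\setminus S}$ and $X_O$. Since $X_D$ and $X_O$ are independent, the conditional law of $X_O$ given $X_{A\cup S}$ depends only on $X_{A\cap O}$. Therefore

$$E(f^{**}\mid X_{A\cup S})=E(f^{**}\mid X_A).$$

As $|f^*-f^{**}|\le6\cdot2^j$, it follows that

$$|E(f^*\mid X_{A\cup S})-E(f^*\mid X_A)|\le12\cdot2^j.\tag{3.20}$$

The squares of these bounds have sum at most $1296kn$. By the orthogonality of martingale differences, and by fact (a) applied conditionally at each step,

$$\operatorname{var}f^*\le1296kn,\qquad\Pr\{f^*-Ef^*\ge s\}\le e^{-s^2/(2592kn)}\quad(s>0).\tag{3.21}$$

For (2.4) take the least $k$ with $2^k>L$, so that $V$ is empty and $f^*=f$.

For (2.5) take the least $k$ such that $2^k>L$ or $2^k\ge8/t$. Then $2^k\le2L$ and $k\le\log_2(16/t)$. Either $V$ is empty or (3.19) gives $|f-f^*|\le nt/4$. In both cases $f-Ef\ge nt$ implies $f^*-Ef^*\ge nt/2$, and (2.5) follows from (3.21).

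For general $m$ we may assume $m\le L$, since every field on $Q_L$ is $L$-dependent. Group the sites into blocks of side $m$, allowing incomplete blocks along two edges. The blocks form a 1-dependent field with $n'=\lceil L/m\rceil^2$ sites, where $n/m^2\le n'\le4n/m^2$. As a function of the blocks, $f/m^2$ satisfies (1.1). The case $m=1$, with $t$ replaced by $nt/(m^2n')\in[t/4,t]$, gives (2.4) and (2.5). ∎

## 4. Other fields and other functions

### 4a. Higher dimensions

Let $d\ge2$, and regard the cube $\{1,\dots,L\}^d$ as a union of $L^{d-2}$ parallel squares. Put independent copies of the field of Theorem 1 on them, and add the corresponding functions. We obtain a 1-dependent field of fair bits and a function satisfying (1.1) whose variance is at least $cL^d\omega(L)$.

Together with the result for sequences in [15] and [17], this answers the question of section 1 in every dimension. For $m\ge1$, an inequality of the form (1.4) for all $m$-dependent fields on cubes in $\mathbb Z^d$, with a positive constant depending only on $m$ and $d$, holds if and only if $d=1$.

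### 4b. Stationary fields

For each $L\ge L_0$ and $z\in\mathbb Z^2$, let $X^{L,z}$ be a copy of the field of Theorem 1 on $Q_L$, all copies being independent. At the site $v\in\mathbb Z^2$ place the bits

$$X^{L,v-s}_s,\qquad L\ge L_0,\ s\in Q_L.\tag{4.1}$$

They come from different copies, so they are independent and fair. Using one fixed enumeration of the pairs $(L,s)$, let them be the binary digits of a number $Y_v$.

Each $Y_v$ is uniform on $[0,1]$. A translation only permutes the copies, so $Y$ is stationary. The vector $Y_A$ uses the copy $X^{L,z}$ only at the sites of $(A-z)\cap Q_L$, so $Y$ is 1-dependent. Finally, $X^{L,0}_s$ is a digit of $Y_s$ for each $s\in Q_L$.

Hence there is a single stationary 1-dependent field on $\mathbb Z^2$, with uniform marginals, such that for every $L\ge L_0$ some function of $(Y_v)_{v\in Q_L}$ satisfies (1.1), (2.2) and (2.3). We have not constructed a planar example which is both stationary and finite-valued.

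### 4c. Maxima of sums and convex functions

By (1.6), the function of Theorem 1 has the form

$$f(x)=\max_{y\in G}\Big\{f(y)-\sum_v\big(y_v+(1-2y_v)x_v\big)\Big\},\tag{4.2}$$

where $G$ is the set of possible values of $X$. It is a maximum of sums whose terms have ranges of length 1. Each of these sums obeys (1.3), while their maximum obeys no bound of that form, with a constant independent of $n$, about its own mean.

Formula (4.2) also defines $f/\sqrt n$ as a convex function on $\mathbb R^n$ with Euclidean Lipschitz constant 1. For independent bits, Talagrand's inequality [14] bounds the variance of every such function by an absolute constant. For the 1-dependent bits of Theorem 1, this variance is at least $c\log n/(\log\log n)^2$. Thus Talagrand's inequality for convex functions also fails for 1-dependent fields in the plane.

## REFERENCES

[1] Beimel, A., "Secret-sharing schemes: a survey," in *Coding and Cryptology*, Lecture Notes in Computer Science, 6639 (2011), 11–46.

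[2] Burton, R. M., Goulet, M., and Meester, R., "On 1-dependent processes and k-block factors," *Annals of Probability*, 21 (1993), 2157–2168.

[3] Chazottes, J.-R., Collet, P., Külske, C., and Redig, F., "Concentration inequalities for random fields via coupling," *Probability Theory and Related Fields*, 137 (2007), 201–225.

[4] Chazottes, J.-R., Gallo, S., and Takahashi, D., "Finitary coding and Gaussian concentration for random fields," arXiv:2602.14618 (2026).

[5] George, A., "Nested dissection of a regular finite element mesh," *SIAM Journal on Numerical Analysis*, 10 (1973), 345–363.

[6] Gilbert, E. N., "A comparison of signalling alphabets," *Bell System Technical Journal*, 31 (1952), 504–522.

[7] Hoeffding, W., "Probability inequalities for sums of bounded random variables," University of North Carolina, Institute of Statistics Mimeo Series No. 326 (1962); *Journal of the American Statistical Association*, 58 (1963), 13–30. Section numbers refer to the 1962 version.

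[8] Janson, S., "Large deviations for sums of partly dependent random variables," *Random Structures and Algorithms*, 24 (2004), 234–248.

[9] Jones, P. W., "Rectifiable sets and the traveling salesman problem," *Inventiones Mathematicae*, 102 (1990), 1–15.

[10] McDiarmid, C., "On the method of bounded differences," in *Surveys in Combinatorics*, London Mathematical Society Lecture Note Series, 141 (1989), 148–188.

[11] Seymour, P. D., and Thomas, R., "Graph searching and a min-max theorem for tree-width," *Journal of Combinatorial Theory, Series B*, 58 (1993), 22–33.

[12] Shamir, A., "How to share a secret," *Communications of the ACM*, 22 (1979), 612–613.

[13] Spinka, Y., "Finitely dependent processes are finitary," *Annals of Probability*, 48 (2020), 2088–2117.

[14] Talagrand, M., "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, 81 (1995), 73–205.

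[15] Zhang, R.-R., "When Janson meets McDiarmid: bounded difference inequalities under graph-dependence," arXiv:2110.05374 (2021).

[16] Zhang, R.-R., and Amini, M.-R., "Generalization bounds for learning under graph-dependence: a survey," arXiv:2203.13534 (2022).

[17] Zhang, R.-R., Liu, X., Wang, Y., and Wang, L., "McDiarmid-type inequalities for graph-dependent variables and stability bounds," *Advances in Neural Information Processing Systems*, 32 (2019); arXiv:1909.02330.
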